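# A Dichotomy for Glivenko–Cantelli Theorems in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

*We determine which Glivenko–Cantelli theorems can hold for regression errors that are conditionally centered and have finite variance, when the regression function ranges over a Banach space of bounded functions. For errors with a marginal density, expectations can be estimated uniformly over a bounded class of functions if and only if either the unit ball of the space is totally bounded in $L_1$ of the design law, or the class is uniformly Riemann integrable on bounded intervals up to null sets. In particular, for a uniform design and a merely continuous regression function, no estimator of the error density is $L_1$-consistent for all such errors. Total boundedness is also necessary and sufficient for an extended Glivenko–Cantelli theorem at some rate under bounded densities, for a Skorokhod version that allows atoms, and for a consistent test of a given error law.*

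**Keywords** Baire category; Error density; Glivenko–Cantelli theorem; Nonparametric regression; Residuals.

**Mathematical Subject Classification** Primary 62G08; Secondary 62G07, 62G20, 60F15.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $[0,1]\times R$, and write

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0\quad a.s. \tag{1.1}$$

The regression function $m$ is a nuisance parameter. The objects of interest are the distribution function $G$ of $\varepsilon$ and, when it exists, the density $g$. The error may depend on $X$. It may also have a density without having a conditional density given $X$, as is typical for binary or count responses.

If the errors were observed, no further assumption would be needed to estimate $G$ uniformly, $g$ in $L_1$, or $Ef(\varepsilon)$ for a bounded Borel function $f$. The literature gives sufficient conditions for recovering such statements from residuals. Under smoothness and independence assumptions, Akritas and Van Keilegom (2001) and Müller et al. (2004) obtain root-$n$ limit theorems. Efromovich (2005) attains oracle rates for $g$ under smoothness assumptions.

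Cheng et al. (2014) work in model (1.1). They assume a uniform rate for the Nadaraya–Watson estimator with bandwidth $h_n$, together with a matching bound on the increments of $G$. For an exponent $\alpha<1/2$, they deduce that the residual empirical distribution function satisfies

$$(nh_n)^\alpha\sup_t|\hat G_n(t)-G(t)|\to0\quad a.s. \tag{1.2}$$

Less is known when no rate for $m$ is available. Devroye et al. (2012) estimate $g$ consistently in $L_1$ when $\varepsilon$ is independent of $X$, and show that their kernel estimator can fail under dependence. Györfi and Walk (2012) allow dependence but require a conditional density. Bott et al. (2013) study samples observed with vanishing measurement errors. There a continuous distribution function remains estimable, while a density is estimable when the size of the measurement errors is suitably controlled, but not in general. Their negative result does not settle the regression problem, in which an estimator sees all pairs $(X_i,Y_i)$ and need not use residuals at all.

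This paper gives necessary and sufficient conditions that apply to all estimators. We assume that $E\varepsilon^2<\infty$ and that $m$ ranges over a Banach space of bounded functions. For errors with a density there are only two possibilities.

* If the unit ball of the space is totally bounded in $L_1$ of the design law, then every bounded class of functions admits a Glivenko–Cantelli theorem.
* Otherwise, the only classes that admit one are those for which it already follows from weak convergence.

The same compactness condition decides whether (1.2) has an analogue at any rate for bounded densities, whether atoms can be recovered, and whether a given error law can be tested consistently. We also show that, for Lipschitz $m$, bounded $g$ and $h_n=(\log n/n)^{1/3}$, no estimator always achieves (1.2) with $\alpha>1/2$.

The new part is necessity. The sufficiency arguments are close to those of Billingsley and Topsøe (1967), Bott et al. (2013) and Cheng et al. (2014). Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Hiding a variable in the fine structure of a covariate is familiar from Young measures, and from Shah and Peters (2020). Here we couple such a hidden variable with the error so that the error law stays exactly fixed while the apparent error density acquires prescribed oscillations.

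Below, $\Rightarrow$ denotes weak convergence of laws, also when they are given by densities, and $\varphi$ is the standard normal density. A distribution function and its measure share one symbol. Section 2 states the assumptions and results, and Sec. 3 contains the proofs.

## 2. Basic Assumptions and Main Results

Fix the law $\mu$ of $X$. Let $B$ be a Banach space of bounded Borel functions on $[0,1]$ with $\sup_x|m(x)|\le\|m\|_B$. Let $\mathcal P$ be the set of laws satisfying (1.1) with $m\in B$ and $E\varepsilon^2<\infty$. Let $\mathcal P_0\subset\mathcal P$ consist of the laws for which $G$ has a density.

Estimators are arbitrary measurable functions of the sample and may depend on $\mu$ and $B$. A parameter with values in a metric space is *estimable* on a set of laws if one sequence of estimators converges to it in probability under each of them. Whenever we assert estimability, the estimators we construct converge almost surely.

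The first condition concerns the regression functions:

$$\text{the unit ball of }B\text{ is totally bounded in }L_1(\mu). \tag{2.1}$$

The second concerns a class $\mathcal F$ of Borel functions $f:R\to[-1,1]$. Let $\mathcal I(k,L)$ be the partition of $[-L,L)$ into dyadic intervals of length $2^{-k}$, and put $\operatorname{osc}_If=\operatorname{ess\,sup}_If-\operatorname{ess\,inf}_If$. The condition is

$$\lim_{k\to\infty}\ \sup_{f\in\mathcal F}\sum_{I\in\mathcal I(k,L)}2^{-k}\operatorname{osc}_If=0\quad\text{for every integer }L\ge1. \tag{2.2}$$

This is a version, insensitive to null sets, of the uniformity condition of Billingsley and Topsøe (1967).

**Theorem 2.1.** *The family $(Ef(\varepsilon))_{f\in\mathcal F}$ is estimable on $\mathcal P_0$ in the supremum norm if and only if (2.1) or (2.2) holds. Moreover, $g$ is estimable on $\mathcal P_0$ in $L_1$ if and only if (2.1) holds.*

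**Note 1.** Condition (2.1) holds for Hölder spaces of any positive order and for functions of bounded variation. For uniform $X$ it fails for $C[0,1]$, and even for absolutely convergent Fourier series, because of the functions $\cos 2\pi lx$.

Indicators of half-lines satisfy (2.2). A single function satisfies (2.2) exactly when it agrees almost everywhere with a locally Riemann integrable function. Thus, for uniform $X$ and continuous $m$, even the single probability $P(\varepsilon\in A)$ is not estimable on $\mathcal P_0$ when $A$ is a Cantor set of positive measure.

Call $B$ *nowhere compact* if its unit ball is not totally bounded in $L_1(A,\mu)$ for any $A$ with $\mu(A)>0$. Both negative examples in Note 1 have this property. For such spaces the characterization extends to nonlinear parameters.

**Theorem 2.2.** *Let $B$ be nowhere compact. Let $T$ map the probability densities on $R$ into a metric space, and be uniformly continuous for the $L_1$ distance. Then $T(g)$ is estimable on $\mathcal P_0$ if and only if $T(g_k)\to T(g)$ for all densities $g_k\Rightarrow g$.*

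For example, the measure of asymmetry $\sup_t|G(t)+G(-t)-1|$ is then estimable, whereas $\int|g(t)-g(-t)|\,dt$ is not.

When $G$ has atoms, uniform convergence would require locating them exactly. This is too much to ask even for a Bernoulli response with constant unknown mean. We therefore use the Skorokhod distance

$$d_S(F,G)=\inf_\lambda\max\Big\{\sup_t|\lambda(t)-t|,\ \sup_t|F(\lambda(t))-G(t)|\Big\},$$

where $\lambda$ ranges over the increasing homeomorphisms of $R$.

**Theorem 2.3.** *Fix $0<\alpha_0<1$ and a law $G_0$ with mean zero and finite variance. The following are equivalent.*

*(a) Condition (2.1) holds.*

*(b) There are $a_n\to\infty$ and estimators $m_n$ with $a_n\int|m_n-m|\,d\mu\to0$ under every law in $\mathcal P$.*

*(c) There are $a_n\to\infty$ and estimators $\tilde G_n$ with $a_n\sup_t|\tilde G_n(t)-G(t)|\to0$ under every law in $\mathcal P_0$ with bounded $g$.*

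*(d) $G$ is estimable on $\mathcal P$ in the metric $d_S$.*

*(e) There are tests whose rejection probability, under each law in $\mathcal P$, has upper limit at most $\alpha_0$ if $G=G_0$ and tends to one otherwise.*

*In (b) and (c), convergence may be read either almost surely or in probability.*

So a rate for the regression function, which Cheng et al. (2014) assume, is necessary in the weak form (b). The next result shows that the obstruction to density estimation occurs in a standard model.

**Theorem 2.4.** *Let $X$ be uniform. On the set of laws with $Y\in\{0,1\}$, continuous $m$ and absolutely continuous $G$, the density $g$ is not estimable in $L_1$.*

The last result limits the rates in (c).

**Theorem 2.5.** *Let $X$ be uniform and $s>0$. For any estimators $\tilde G_n$ there is a fixed law satisfying (1.1), with $m$ Hölder of order $s$ and with symmetric conditional error densities bounded by $3\varphi$, such that*

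$$\limsup_n P\Big\{\sup_t|\tilde G_n(t)-G(t)|>n^{-s/(2s+1)}(\log n)^{-2}\Big\}\ge\frac12. \tag{2.3}$$

For $s=1$ and $h_n=(\log n/n)^{1/3}$, this excludes (1.2) for every $\alpha>1/2$ and every estimator.

## 3. Proofs

We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): the empirical distribution function $G_N$ of $N$ errors satisfies $P(\sup_t|G_N(t)-G(t)|>\delta)\le2e^{-2N\delta^2}$. We also use the following standard property of stable convergence (Jacod and Mémin, 1981).

**Lemma 3.1.** *Suppose $(\xi,S_l)\Rightarrow(\xi,S)$ in $[0,1]^n\times R^q$, with the law of the first component fixed. Then $E\psi(\xi,S_l)\to E\psi(\xi,S)$ for every bounded Borel function $\psi$ that is continuous in its second argument.*

All positive results come from one residual distribution. Let $N=8^j$ be the largest power of 8 with $2N\le n$. Let $m_n$ be the regressogram of the first $N$ observations on $2^j$ dyadic cells, set to zero on empty cells. From now on, $\hat G_n$ is the empirical distribution function of $Y_i-m_n(X_i)$, $N<i\le2N$.

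**Lemma 3.2.** *For each law in $\mathcal P$ there are constants $\ell_n\to0$ such that, almost surely for all large $n$, $\int|m_n-m|\,d\mu\le\ell_n$ and*

$$G(t-\ell_n)-\ell_n\le\hat G_n(t)\le G(t+\ell_n)+\ell_n,\qquad t\in R. \tag{3.1}$$

*Under (2.1) there is a sequence $r_n\to0$, depending only on $\mu$ and $B$, such that $\ell_n=o(r_n)$ for every law in $\mathcal P$.*

*Proof.* Let $\bar m_j$ be the cellwise $\mu$-average of $m$, and put $\rho_j(m)=\int|m-\bar m_j|\,d\mu$. By martingale convergence, $\rho_j(m)\to0$.

Given that a cell $A$ contains $N_A$ points, the mean of $|m_n-\bar m_j|$ on it is at most $\{2E(Y^2|X\in A)/(N_A+1)\}^{1/2}$. Also $E(N_A+1)^{-1}\le1/(N\mu(A))$. The Cauchy–Schwarz inequality gives

$$E\int|m_n-\bar m_j|\,d\mu\le(2^{j+1}EY^2/N)^{1/2}=O(N^{-1/3}).$$

Hence $\Delta_n=N^{-1}\sum_{N<i\le2N}|m_n(X_i)-m(X_i)|$ satisfies $E|\Delta_n-\rho_j(m)|=O(N^{-1/3})$. Apply Markov's inequality and the Borel–Cantelli lemma along $N=8^j$. Almost surely, both $\Delta_n$ and $\int|m_n-m|\,d\mu$ are eventually at most $\rho_j(m)+N^{-1/4}$.

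At most a fraction $\sqrt{\Delta_n}$ of the residuals differ from their errors by more than $\sqrt{\Delta_n}$. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this proves the first assertion with $\ell_n=\rho_j(m)^{1/2}+2N^{-1/8}$.

The seminorms $\rho_j$ are bounded by twice the $L_1(\mu)$ norm. Under (2.1), their supremum $\rho_j^*$ over the unit ball therefore tends to zero. Take $r_n=(\rho_j^*)^{1/4}+N^{-1/16}$. □

The next lemma shows that, without (2.1), regression functions can imitate noise with a smooth density.

**Lemma 3.3.** *Suppose (2.1) fails. Then there are $f_1,f_2,\dots$ in the unit ball of $B$, a pair $(X,Z)$ and a Borel set $\Omega$ with $p=\mu(\Omega)>0$ such that*

$$(X,f_l(X))\Rightarrow(X,Z),\qquad |Z|\le1,\qquad E(Z|X)=0.$$

*For $x\in\Omega$, the conditional law of $Z$ has a continuously differentiable density $q_x$, with $\sup_{x\in\Omega}\|q_x'\|_\infty<\infty$. If $B$ is nowhere compact, $p$ can be made arbitrarily close to one.*

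*Proof.* Let $\mathcal C$ be the weak closure of the laws of $(X,f(X))$ with $\|f\|_B\le1$. Suppose the laws of $(X,W)$ and $(X,W')$ belong to $\mathcal C$, with approximating sequences $f_l$ and $f'_{l'}$. Take $W$ and $W'$ conditionally independent given $X$, and let $|a|+|b|\le1$. In $(X,af_l(X)+bf'_{l'}(X))$, let first $l'$ and then $l$ tend to infinity. Two applications of Lemma 3.1 show that the law of $(X,aW+bW')$ belongs to $\mathcal C$. By induction and closedness, the same holds for conditionally independent series $\sum a_iW_i$ with $\sum|a_i|\le1$.

Choose a sequence in the unit ball with no $L_1(\mu)$-convergent subsequence. Pass to a subsequence with weak limit $(X,W')$. If $W'$ were a function of $X$, Lemma 3.1 would give $L_1$ convergence. Thus $\operatorname{Var}(W'|X)>0$ with positive probability. Half the difference of two conditionally independent copies of $W'$ is a conditionally symmetric variable $W$. The law of $(X,W)$ belongs to $\mathcal C$, and $v(x)=E(W^2|X=x)$ is positive on a set of positive measure.

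We may choose such a $W$ to maximize $\mu\{v>0\}$, by combining a maximizing sequence with weights $2^{-i}$. If $B$ is nowhere compact, this maximum is one. Otherwise the preceding argument on $\{v=0\}$, followed by averaging with $W$, would increase it.

Put $Z=\sum_{j\ge2}j^{-2}W_j$, where the $W_j$ are conditionally independent copies of $W$. The law of $(X,Z)$ belongs to $\mathcal C$, which supplies the required sequence $f_l$. Since $0\le\cos y\le1-y^2/3$ for $|y|\le1$, there is an absolute constant $c>0$ such that, for $|t|\ge4$,

$$|E(e^{itZ}|X=x)|\le\exp\Big\{-\frac{v(x)t^2}{3}\sum_{j\ge\sqrt{|t|}}j^{-4}\Big\}\le e^{-cv(x)\sqrt{|t|}}.$$

Fourier inversion proves the lemma with $\Omega=\{v\ge v_0\}$ and $v_0>0$ small. □

Keep these objects fixed. For a centered law $G_0$ with finite variance, let $\mathcal K(G_0)$ be the set of laws of $(X,\varepsilon)$ such that

$$X\sim\mu,\qquad\varepsilon\sim G_0,\qquad E(\varepsilon|X)=0,\qquad\mathcal L(\varepsilon|X=x)=G_0\ \text{ for }x\notin\Omega .$$

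This set is tight. It is closed by Lemma 3.1 and uniform integrability, and hence compact.

**Lemma 3.4.** *Let $\mathcal K\subset\mathcal K(G_0)$ be closed and nonempty. Let $\phi_n$ be Borel functions of the sample with values in $[0,1]$. Suppose that, for some $\gamma>0$, we have $\liminf_nE\phi_n\ge\gamma$ whenever $m\in B$ and $\mathcal L(X,\varepsilon)\in\mathcal K$.*

*Then there are $\eta_0>0$ and a nonempty relatively open set $U\subset\mathcal K$ with the following property. Suppose $0<\eta\le\eta_0$, $\mathcal L(X,\varepsilon_l)\in U$ for all large $l$, and*

$$(X,f_l(X),\varepsilon_l)\Rightarrow(X,Z,\varepsilon). \tag{3.2}$$

*Then, for some $m\in B$, $E\phi_n$ does not tend to zero under the law*

$$Y=m(X)+(\varepsilon+\eta Z), \tag{3.3}$$

*which belongs to $\mathcal P$.*

*Proof.* The functions $\phi_n$ need not be continuous, so we first smooth them by randomizing the regression function. Let $\zeta=\sum_l2^{-l}\xi_lf_l\in B$, where the $\xi_l$ are independent and uniform on $[-1,1]$.

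For $\mathbf x\in[0,1]^n$, write $f(\mathbf x)=(f(x_1),\dots,f(x_n))$. Let $V(\mathbf x)\subset R^n$ be the span of all the vectors $f_l(\mathbf x)$, and let $\Pi(\mathbf x)$ be the orthogonal projection onto it. This projection is a Borel function of $\mathbf x$. Finitely many of the vectors span $V(\mathbf x)$, so $\zeta(\mathbf x)$ has a density on $V(\mathbf x)$.

Apply Lemma 3.1 to $\min\{1,|\mathbf s-\Pi(\mathbf x)\mathbf s|\}$. For $n$ independent copies of $(X,Z)$, it gives $\mathbf Z\in V(\mathbf X)$ almost surely. Given $\mathbf X$, the covariance matrix of $\mathbf Z$ is diagonal, with a positive $i$th entry when $X_i\in\Omega$. Hence, almost surely,

$$V(\mathbf X)\text{ contains }\mathbf Z\text{ and every coordinate axis }i\text{ with }X_i\in\Omega. \tag{3.4}$$

Let $\mathbf e(\mathbf x)$ be independent of $\zeta$, with independent $G_0$ coordinates where $x_i\notin\Omega$ and zeros elsewhere. Define

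$$\psi_n(\mathbf x,\mathbf s)=E\phi_n\big(\mathbf x,\ \Pi(\mathbf x)\mathbf s+\zeta(\mathbf x)+\mathbf e(\mathbf x)\big).$$

Translation is continuous in $L_1(V(\mathbf x))$, so $\psi_n$ is continuous in $\mathbf s$. For a summable sequence $c$ and $K\in\mathcal K$, put $m_c=\sum c_lf_l$ and

$$\Psi_n(c,K)=E\psi_n(\mathbf X,\mathbf S),\qquad S_i=m_c(X_i)+\varepsilon_iI_\Omega(X_i),$$

where the pairs $(X_i,\varepsilon_i)$ are independent with law $K$. By Lemma 3.1 and the bound $\sup|m_c-m_{c'}|\le\sum|c_l-c'_l|$, the function $\Psi_n$ is continuous on the complete metric space $\ell^1\times\mathcal K$.

By (3.4), $\mathbf S\in V(\mathbf X)$ almost surely. Thus $\Psi_n(c,K)$ is the average over $\zeta$ of $E\phi_n$, computed with regression function $m_c+\zeta$ and $\mathcal L(X,\varepsilon)=K$. Fatou's lemma gives $\liminf_n\Psi_n\ge\gamma$ everywhere.

The closed sets $\bigcap_{n\ge n_0}\{\Psi_n\ge\gamma/2\}$ therefore cover $\ell^1\times\mathcal K$. By Baire's theorem, one of them contains a product $\{c':\sum|c'_l-c_l|\le\eta_0\}\times U$ with $U$ nonempty and open.

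Now assume (3.2), and fix $n\ge n_0$. Add $\eta$ to the $l$th coordinate of $c$, take $K=\mathcal L(X,\varepsilon_l)$, and let $l\to\infty$. Lemma 3.1 gives

$$E\psi_n(\mathbf X,\mathbf S')\ge\gamma/2,\qquad S'_i=m_c(X_i)+\eta Z_i+\varepsilon_iI_\Omega(X_i). \tag{3.5}$$

Again $\mathbf S'\in V(\mathbf X)$ by (3.4). On $\{X\notin\Omega\}$, the conditional law of $\varepsilon$ given $(X,Z)$ is $G_0$, by (3.2) and Lemma 3.1. So the expectation in (3.5) is the average over $\zeta$ of $E\phi_n$ under (3.3) with $m=m_c+\zeta$. By dominated convergence, $E\phi_n$ cannot tend to zero for every $\zeta$.

Finally, $E(\varepsilon+\eta Z|X)=0$ and the variance is finite, so the law (3.3) belongs to $\mathcal P$. □

The main step is to give the error in (3.3) a prescribed oscillating density.

**Lemma 3.5.** *Let $g_0$ be a continuous positive density with mean zero and finite variance. Let $g_k\Rightarrow g_0$ be densities equal to $g_0$ outside a fixed interval $[-L,L]$. If $T$ is uniformly $L_1$-continuous and $T(g)$ is estimable on $\mathcal P_0$, then*

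$$T\big((1-p)g_0+pg_k\big)\to T(g_0).$$

*Proof.* By uniform continuity we may assume that each $g_k$ is continuous. Put $u_k=g_k-g_0$. By Pólya's theorem,

$$b_k:=\sup_t\Big|\int_{-\infty}^tu_k(y)\,dy\Big|\to0.$$

Let $d$ be the metric and $T_n$ a consistent estimator. Suppose that, along a subsequence, $d(T(g_0+pu_k),T(g_0))>3\delta>0$. Choose $0<\tau<1$ so that an $L_1$ change of at most $4\tau$ changes $T$ by at most $\delta$. Apply Lemma 3.4 with $\mathcal K=\mathcal K(G_0)$, where $G_0$ has density $g_0$, and with

$$\phi_n=I\{d(T_n,T(g_0))<\delta\}.$$

It suffices to construct (3.2) so that $\varepsilon+\eta Z$ has a density $g^*$ satisfying

$$\|g^*-g_0-pu_k\|_1\le4\tau \tag{3.6}$$

for some $k$ in the subsequence. Indeed, then $d(T(g^*),T(g_0))>2\delta$. Consistency gives $E\phi_n\to0$ under (3.3) for every $m$, contrary to Lemma 3.4.

*Step 1: a simple member of $U$.* We claim that $U$ contains a law with conditional density $g_0(t)w(x,t)$, where $w\ge\kappa>0$ and $w(x,\cdot)$ ranges over finitely many step functions, each with finitely many steps.

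Start with any member of $U$. Average its conditional laws over each set of a fine finite partition of $\Omega$. Then mix it with $\mu\otimes G_0$, using a small weight $2\kappa$. These operations preserve $\mathcal K(G_0)$ and can be made to stay in $U$. There are now finitely many conditional laws. Their densities with respect to $G_0$ are at least $2\kappa$, and are bounded because their weighted average is one.

Replace these densities by their $G_0$-averages on a fine finite partition of $R$ into intervals. This preserves the marginals and makes an arbitrarily small change in $L_2(G_0)$. The resulting conditional means $a(x)$ are uniformly small, vanish off $\Omega$, and have $\mu$-integral zero. Subtract $a(x)\chi(t)$, where $\chi$ is a fixed step function with $\int\chi\,dG_0=0$ and $\int t\chi\,dG_0=1$. This proves the claim. Note that

$$Ew(X,t)=1,\qquad E[I_\Omega(X)w(X,t)]=p. \tag{3.7}$$

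Let $D$ be the $\eta$-neighborhood of the jump points of these step functions. Fix $0<\eta\le\min(1,\eta_0)$ so small that

$$(1-\tau)g_0(t+y)\le(1-\tau/2)g_0(t)\qquad(|t|\le L+1,\ |y|\le\eta) \tag{3.8}$$

and

$$\sup_{x,\,|y|\le\eta}\int|g_0(t-y)w(x,t-y)-g_0(t)w(x,t)|\,dt+2(1+\sup w)G_0(D)<\tau. \tag{3.9}$$

*Step 2: the coupling.* Let $\chi_0=\frac12I_{[-1,1]}$ and $\chi_1(t)=\frac32tI_{[-1,1]}(t)$. For $|z|\le1$ define

$$H(x,z,t)=(1-\tau)I_\Omega(x)w(x,t)u_k(t+\eta z),$$

$$\tilde H(x,z,t)=H(x,z,t)-\sum_{i=0}^1\chi_i(t)\int y^iH(x,z,y)\,dy.$$

For any pair $(X,W)$ with $|W|\le1$, put

$$Q_W(t|x,z)=g_0(t)w(x,t)+\tilde H(x,z,t)-p^{-1}I_\Omega(x)E\tilde H(X,W,t).$$

As a function of $t$, this has integral one and first moment zero. It equals $g_0$ for $x\notin\Omega$, and $EQ_W(t|X,W)=g_0(t)$. The last two terms vanish for $|t|>L+1$.

We check positivity for $W=Z$. The functions $y^iw(x,y)$ have uniformly bounded variation on $[-L-1,L+1]$. Integration by parts therefore gives $\int y^iH\,dy=O(b_k)$ uniformly. For $x\in\Omega$ it also gives

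$$E[u_k(t+\eta Z)|X=x]=\int u_k(t+\eta z)q_x(z)\,dz=O(b_k/\eta) \tag{3.10}$$

uniformly. Hence, as $k\to\infty$,

$$Q_Z=g_0w+H+o(1)\quad\text{uniformly}, \tag{3.11}$$

with a remainder supported in $|t|\le L+1$. On this interval, $g_0w+H\ge\tau\kappa g_0/2$ by (3.8) and $u_k\ge-g_0$. So for large $k$, $Q_Z$ is a density that is bounded away from zero there.

Let $\varepsilon$ have conditional density $Q_Z(\cdot|X,Z)$ given $(X,Z)$. Then $\mathcal L(X,\varepsilon)\in\mathcal K(G_0)$. By (3.10) and (3.11), this law belongs to $U$ for large $k$.

*Step 3: the new error density.* By (3.11), the density of $\varepsilon+\eta Z$ is, up to a term tending to zero in $L_1$,

$$E[g_0(t-\eta Z)w(X,t-\eta Z)]+(1-\tau)u_k(t)E[I_\Omega(X)w(X,t-\eta Z)].$$

For $t\notin D$, the last expectation equals $p$ by (3.7). Moreover $\|u_k\|_1\le2$, and $\int_D|u_k|\le\int_D(g_k+g_0)\to2G_0(D)$. With (3.7) and (3.9), this gives $\|g^*-g_0-pu_k\|_1\le3\tau+o(1)$. Fix $k$ so large that (3.6) and the conclusions of Step 2 hold.

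*Step 4: the approximating errors.* As $l\to\infty$, Lemma 3.1 gives

$$E\tilde H(X,f_l(X),t)\to E\tilde H(X,Z,t).$$

The convergence is uniform in $t$, because $u_k$ is continuous with compact support and $w$ has only finitely many steps in $t$. Thus $Q_{f_l(X)}\to Q_Z$ uniformly, and the two agree for $|t|>L+1$. In particular, $Q_{f_l(X)}$ is a density for large $l$.

Let $\varepsilon_l$ have conditional density $Q_{f_l(X)}(\cdot|x,f_l(x))$ given $X=x$. Then $\mathcal L(X,\varepsilon_l)\in\mathcal K(G_0)$. Since $z\mapsto Q_Z(\cdot|x,z)$ is $L_1$-continuous, Lemma 3.1 gives (3.2). As $U$ is open, it contains $\mathcal L(X,\varepsilon_l)$ for large $l$. □

*Proof of Theorem 2.1.* Assume (2.1), and let $\hat g_n$ be the histogram of $\hat G_n$ with bin width $r_n$. By (3.1),

$$|\hat G_n(t)-G(t)|\le\ell_n+G([t-\ell_n,t+\ell_n]).$$

Sum this over the $O(1/r_n)$ bin endpoints in a bounded interval. The intervals $[t-\ell_n,t+\ell_n]$ are eventually disjoint, and their total length tends to zero. By absolute continuity, the sum tends to zero. The histogram of $G$ itself converges to $g$ in $L_1$. Thus $\hat g_n\to g$ in $L_1$ on bounded intervals, and hence on $R$, almost surely. This also handles every class $\mathcal F$.

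Assume instead (2.2), and let $\hat g_n$ be the histogram with bin width $1/n$. By (3.1), $\hat g_n\Rightarrow g$ almost surely. For each interval $I$ and each $f\in\mathcal F$,

$$\Big|\int_If(\hat g_n-g)\Big|\le\Big|\int_I(\hat g_n-g)\Big|+G(I)\operatorname{osc}_If.$$

For any $A>0$,

$$\sum_{I\in\mathcal I(k,L)}G(I)\operatorname{osc}_If\le A\sum_{I\in\mathcal I(k,L)}2^{-k}\operatorname{osc}_If+2\int_{\{g>A\}}g.$$

The complement of $[-L,L)$ contributes at most $2G([-L,L)^c)+o(1)$. Letting $n$, $k$, $A$ and $L$ tend to infinity in this order gives $\sup_{f\in\mathcal F}|\int f(\hat g_n-g)|\to0$ almost surely.

Now suppose both conditions fail. There are $L$, $c>0$ and, for infinitely many $k$, functions $F_k\in\mathcal F$ with

$$\sum_{I\in\mathcal I(k,L)}2^{-k}\operatorname{osc}_IF_k\ge c.$$

Let $g_k^+=\varphi$ outside $[-L,L)$. Inside each $I\in\mathcal I(k,L)$, spread the mass $\int_I\varphi$ uniformly over the set where $F_k$ is within $1/k$ of its essential supremum on $I$. Define $g_k^-$ in the same way with the essential infimum. Then $g_k^\pm\Rightarrow\varphi$, and

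$$\int F_k(g_k^+-g_k^-)\ge c\varphi(L)-2/k. \tag{3.12}$$

If $T(g)=(\int fg)_{f\in\mathcal F}$ were estimable, Lemma 3.5 would give $p\sup_{f\in\mathcal F}|\int f(g_k^\pm-\varphi)|\to0$. This contradicts (3.12).

The class of all Borel functions bounded by one violates (2.2). Hence estimability of $g$ in $L_1$ requires (2.1). □

*Proof of Theorem 2.2.* If $T$ is weakly continuous, apply it to the histogram of $\hat G_n$ with bin width $1/n$.

Conversely, suppose $T$ is estimable. Let $g_k\Rightarrow g$, with distribution functions $G_k$ and $G$, and let $\tau>0$. Choose a continuous positive centered density $g_0$ with finite variance and $\|g-g_0\|_1<\tau$. One is obtained by truncating $g$, centering it with a small distant mass, and convolving with a narrow normal density.

Choose an integer $L$ such that $G$ and $G_0$ each put mass less than $\tau$ outside $[-L,L)$. Let $j_k\to\infty$ so slowly that

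$$\sum_{I\in\mathcal I(j_k,L)}|G_k(I)-G(I)|\to0.$$

On each of these intervals with $G_k(I)>0$, put $\tilde g_k=G_0(I)g_k/G_k(I)$. Elsewhere put $\tilde g_k=g_0$. Then $\tilde g_k\Rightarrow g_0$ and $\|\tilde g_k-g_k\|_1\le3\tau+o(1)$.

Take $p>1-\tau$ in Lemma 3.3. Lemma 3.5 gives $T((1-p)g_0+p\tilde g_k)\to T(g_0)$. The argument on the left is within $5\tau+o(1)$ of $g_k$ in $L_1$. Since $\tau$ is arbitrary, uniform continuity yields $T(g_k)\to T(g)$. □

*Proof of Theorem 2.3.* Assume (a). Lemma 3.2 gives (b) and (c) almost surely, with $a_n=1/r_n$. For (e), reject when the Lévy distance between $\hat G_n$ and $G_0$ exceeds $r_n$.

For (d), let $J=\lceil r_n^{-1/2}\rceil$, so that $\ell_n=o(J^{-2})$. Split each interval $[i/J,(i+1)/J)$ into $J$ equal pieces. Select the leftmost piece of least $\hat G_n$-mass, and call its midpoint a cut. Each selected piece has mass at most $1/J$. Move every residual to the nearest cut at or to its left, and let $\tilde G_n$ be the resulting distribution function. No point moves by more than $2/J$, so $\tilde G_n\Rightarrow G$ almost surely.

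Let $t$ be an atom of $G$. By (3.1), the interval $(t-2\ell_n,t+\ell_n]$ has $\hat G_n$-mass at least $G\{t\}-2\ell_n$. For large $n$ it contains no cut, since otherwise it would lie inside a selected piece. Its mass therefore moves to a single point $t_n\to t$. Together with weak convergence, this gives

$$\tilde G_n(t_n)\to G(t),\qquad\tilde G_n(t_n-)\to G(t-). \tag{3.13}$$

At continuity points of $G$, (3.13) holds with $t_n=t$.

Given $\tau>0$, choose finitely many points $t$ whose complementary open intervals each have $G$-mass less than $\tau$. Let $\lambda_n$ send these points to the corresponding $t_n$, be linear between them, and have slope one outside. Then $\sup_t|\lambda_n(t)-t|\to0$. By (3.13) and monotonicity, $\limsup_n\sup_t|\tilde G_n(\lambda_n(t))-G(t)|\le\tau$. This proves (d).

Next, (b) in probability implies (c) in probability. Fit $m_N$ on $N=\lfloor n/2\rfloor$ observations and form residuals from the next $N$. By the conditional Markov inequality, their mean absolute distance from the errors is $o_P(1/a_N)$. As in Lemma 3.2, (c) follows with the sequence $\min(a_N^{1/2},N^{1/4})$.

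Finally, suppose (a) fails. We apply Lemma 3.4 with $\mathcal K$ consisting of a single product law. Then (3.2) holds with $\varepsilon$ independent of $(X,Z)$.

* If (e) held, take $\varepsilon\sim G_0$ and let $\phi_n$ indicate acceptance. The error $\varepsilon+\eta Z$ has larger variance than $G_0$, so (3.3) is an alternative.
* If (c) held in probability, take $\varepsilon$ standard normal with distribution function $\Phi$, and put $\phi_n=I\{a_n\sup_t|\tilde G_n(t)-\Phi(t)|\le1\}$. The error in (3.3) has a bounded density different from $\varphi$.
* If (d) held, take $\varepsilon=0$, with law $\delta_0$, and put $\phi_n=I\{d_S(\tilde G_n,\delta_0)<p/4\}$. Every atom of $\eta Z$ has mass at most $1-p$, so its law is at distance at least $p/2$ from $\delta_0$.

In each case the hypothesis of Lemma 3.4 holds, yet $E\phi_n\to0$ under (3.3) for every $m\in B$. This is a contradiction. □

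*Proof of Theorem 2.4.* If $m(X)$ has density $\nu$, then $g(t)=(1-t)\nu(1-t)$ on $(0,1)$ and $g(t)=(1+t)\nu(-t)$ on $(-1,0)$. The map $\nu\mapsto g$ preserves $L_1$ distances.

Let $\mathcal S$ be the set of continuous maps of $[0,1]$ into itself that preserve Lebesgue measure. It is complete in the supremum norm. Every $m\in\mathcal S$ gives the error density $g_0(t)=(1-|t|)_+$.

We first construct a weak limit of members of $\mathcal S$. Put $A(x,v)=x+x(1-x)v/2$ for $|v|\le1$, and $A_l(x)=A(x,\cos2\pi lx)$. Let $F_l$ be the distribution function of $A_l(X)$. It is continuous because $A_l$ is analytic and nonconstant. Thus $S_l=F_l\circ A_l$ belongs to $\mathcal S$ and fixes 0 and 1.

Let $V$ be independent of $X$ and distributed as $\cos2\pi X$, and let $F$ be the distribution function of $A(X,V)$. Since $(X,\cos2\pi lX)\Rightarrow(X,V)$, we have $F_l\to F$ uniformly. Hence $S_l$ converges weakly in $L_2$ to $S(x)=EF(A(x,V))$.

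The function $S$ fixes 0 and 1. Since $1/2\le\partial_xA\le3/2$, its difference quotients lie in $[1/3,3]$, so $S(X)$ has a density $\nu$. This density is not uniform, because $S(X)=E[F(A(X,V))|X]$ has strictly smaller variance than the uniform variable $F(A(X,V))$. Put $c=\int_0^1|\nu-1|>0$.

Suppose $\hat g_n$ is consistent, and let $\phi_n=I\{\|\hat g_n-g_0\|_1<c/2\}$. The expectation

$$E_m\phi_n=\sum_{\mathbf y\in\{0,1\}^n}\int\phi_n(\mathbf x,\mathbf y)\prod_{i=1}^n m(x_i)^{y_i}(1-m(x_i))^{1-y_i}\,d\mathbf x$$

is continuous under weak $L_2$ convergence of $[0,1]$-valued functions $m$. By Baire's theorem there are $m_0\in\mathcal S$ and integers $k,n_0$ such that $E_m\phi_n\ge1/2$ whenever $n\ge n_0$, $m\in\mathcal S$ and $\sup|m-m_0|\le1/k$.

Define $S^{[k]}(x)=(i+S(kx-i))/k$ on $[i/k,(i+1)/k]$, and define $S_l^{[k]}$ likewise. The functions $S_l^{[k]}\circ m_0$ lie in the ball just found. They converge weakly to the continuous function $m=S^{[k]}\circ m_0$. Therefore $E_m\phi_n\ge1/2$ for $n\ge n_0$. But the error density for this $m$ is at $L_1$ distance $c$ from $g_0$, which contradicts consistency. □

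*Proof of Theorem 2.5.* We use moment matching as in Lepski et al. (1999). As in Györfi et al. (2002, Chap. 3), different sample sizes are assigned disjoint parts of the design.

For $j\ge1$ put

$$M=3^j,\quad h=2^{-M},\quad\Delta=h^s/M,\quad\omega=\pi/\Delta,\quad n_j=\lfloor h^{-2s-1}\rfloor,$$

and divide $(2^{-j},2^{1-j}]$ into cells of length $h$. Fix an infinitely differentiable function $0\le b\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$.

Choose independent uniform signs $\sigma_j$. For each cell of level $j$, independently draw $\kappa$ from the binomial law with parameters $(M,1/2)$, conditioned on $(-1)^\kappa=\sigma_j$. On the cell with left endpoint $x_0$, set $m(x)=\kappa\Delta\,b((x-x_0)/h)$. These bumps have disjoint supports, width $h$ and height at most $h^s$, so $m$ is Hölder of order $s$.

On the middle half of the cell, let the conditional error density be

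$$\varphi(t)\frac{1+\sigma_j\cos\omega t}{1+\sigma_je^{-\omega^2/2}}.$$

Elsewhere let it be $\varphi$. These densities are symmetric and bounded by $3\varphi$.

The law $G$ depends only on the signs. Changing $\sigma_j$ changes $G(\Delta/2)$ by

$$(1+o(1))\,2^{-j}\varphi(0)/\omega\asymp6^{-j}h^s.$$

The threshold in (2.3) at $n=n_j$ is of the smaller order $9^{-j}h^s$.

We show that $\sigma_j$ cannot be detected from $n=n_j$ observations. Condition on the design and on all choices at other levels. By Chernoff's bound, with probability tending to one every cell of level $j$ contains at most $2nh$ points. Consider one cell, and let $b_i$ be the values of its rescaled bump at its design points. Since $\sigma_j\cos\omega(y-\kappa\Delta)=\cos\omega y$, the likelihood of its responses is, up to a factor $1+O(ne^{-\omega^2/2})$,

$$\Lambda_\theta(\mathbf y)=\prod_i\varphi(y_i-\theta b_i)\prod_{i\text{ in the middle half}}(1+\cos\omega y_i),\qquad\theta=\kappa\Delta.$$

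With $V=\sum b_i^2\le2h^{-2s}$, we have

$$\Lambda_\theta\Lambda_{\theta'}/\Lambda_0=e^{V\theta\theta'}\Lambda_{\theta+\theta'},\qquad\int\Lambda_\theta=1+O(ne^{-\omega^2/2}).$$

The two priors on $\kappa$ differ by $c_\kappa=2^{1-M}(-1)^\kappa\binom M\kappa$. These coefficients annihilate polynomials of degree less than $M$, and $\sum|c_\kappa|=2$. Expanding the exponential gives

$$\int\frac{(\sum_\kappa c_\kappa\Lambda_{\kappa\Delta})^2}{\Lambda_0}\le4\sum_{r\ge M}\frac{2^r}{r!}+O(ne^{-\omega^2/2})=o(h^2).$$

By the Cauchy–Schwarz inequality, the two mixtures for this cell are at total variation distance $o(h)$. There are at most $1/h$ cells, independent given the sign. So the two mixtures for the whole sample are at distance $o(1)$.

It follows that the probability in (2.3) at $n=n_j$, averaged over the random construction, is at least $1/2-o(1)$. By the reverse Fatou lemma, some realization of the construction satisfies (2.3). □

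**Note 2.** With $g_0=\varphi$, the proof of Lemma 3.5 uses consistency under only two kinds of law: those whose error is exactly standard normal, and those with conditional error densities. So when (2.1) fails, an estimator that is $L_1$-consistent whenever conditional densities exist must fail under some law whose error is exactly standard normal.

For uniform $X$ and $B=C[0,1]$, starting Lemma 3.3 from $\cos2\pi lx$ makes $Z$ independent of $X$. Statements (c), (d) and (e) of Theorem 2.3 then fail even if the errors are known to be independent of the covariate.

Finally, Theorems 2.1–2.3 are invariant under Borel isomorphisms of the covariate space, so they also hold for $X$ in $R^d$.
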